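# Subspace matching: Quasi-polynomial solution without genericity when the ranks are close

Claude

*Autonomous unpublished manuscript*

## Abstract

Subspace matching asks for a permutation of $N$ coordinates that carries a $k$-dimensional subspace into an $r$-dimensional one. Marques, Stošić and Costeira found that, for generic data, its cost is governed by the difference $r-k$. We prove that this difference governs the cost for every rational input. A deterministic algorithm describes all exact solutions in time $\exp\big(O((r-k)\log^2N)+(\log N)^{O(1)}\big)$, times a polynomial in the input length. This is quasi-polynomial whenever $r-k$ is polylogarithmic. Under the Exponential Time Hypothesis, the exponent must grow linearly with $r-k$. The result follows from a theorem valid over any field: deciding whether two matrices agree, after relabelling, up to an error of rank $c$ reduces to $N^{O(c\log N)}$ instances of graph isomorphism. Errors of low rank and a small number of outliers are covered. Small dense noise is not.

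## 1. Introduction

Many correspondence problems come with a linear model. The coordinates of the image points, once correctly ordered, must lie in a known subspace, and the task is to find the order.

Marques, Stošić and Costeira [14] identified the parameter that makes this task easy or hard. For a generic model of rank $r$ and a generic image of rank $k$, they argued that $r-k+1$ known correspondences leave only one doubly stochastic solution. Hence $N^{r-k+1}$ linear programs suffice, however large the two ranks are. They concluded that what matters is the number of dimensions lost by the camera.

Genericity is essential to their argument. Symmetric objects, objects with independently moving parts, and features with few distinct values can all violate it. Even when $r=k$ and the solution is unique, the relaxation can need $N/3$ known correspondences (section 4.1). It has therefore been unclear whether the role of $r-k$ is a property of the problem or only of generic instances. To our knowledge, no subexponential worst-case algorithm was known even for $r-k=1$.

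We show that it is a property of the problem. For any input, $O((r-k)\log N)$ suitably chosen correspondences reduce the search for a solution to a single graph isomorphism test. Enumerating them and applying Babai's algorithm [3] yields all solutions. Some use of graph isomorphism is unavoidable, since it reduces to subspace matching for every fixed value of $r-k$.

The underlying theorem concerns arbitrary square matrices $G$ and $H$. It finds all permutation matrices $P$ with $\operatorname{rank}(G-PHP^T)\le c$. It thus extends quasi-polynomial isomorphism testing from exact equality to equality up to an error of polylogarithmic rank. Such an error may change every entry, by any amount.

### 1.1. Related Work

The case $k=1$ is now called unlabeled sensing [19] or shuffled regression. It is NP-hard when $r$ is unrestricted [17]. Algebraic methods [18] assume a generic model, and lattice methods [11] assume a random one. Recent high-dimensional algorithms that tolerate noise, such as [16], also assume random points. For arbitrary inputs one can guess the images of $r$ independent points, or work with the orthogonal complements, at cost $N^{\min(r,N-k)+O(1)}$. This is superexponential when $r$ and $k$ are near $N/2$.

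For $r=k$, comparing orthogonal projectors turns the problem into graph isomorphism. This was used for polyhedra in [7]. Bardet, Otmani and Saeed-Taha [4] used it for linear codes whose hull, the intersection with the dual code, is small. We borrow their use of projectors. For $r>k$ the projectors are no longer isomorphic, and the reduction fails. In coding theory this case is called subcode equivalence, and it is NP-complete in general [5].

Approximate isomorphism is usually measured by edit distance or a matrix norm, and is then NP-hard [2, 10]. The tractable cases in [10] include some in which the *inputs* have low rank. Here only the *error* does. Low-rank perturbations of a labelled graph, with no unknown permutation, are studied in [6]. Guessing $O(\log N)$ correspondences is a standard tool for additive approximation [1, 8]. To obtain exact answers from such guesses, we use a linear-algebraic variant of the halving method from learning theory [13].

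## 2. Problem formulation

Let $S\in\mathbb Q^{N\times r}$ be the model and $W\in\mathbb Q^{N\times k}$ the unordered image, with one point per row. Dependent columns can be dropped, so we assume that both have full column rank and that $k\le r$. Put $\delta=r-k$, and let $b$ be the bit length of the input. We seek the permutation matrices $P$ such that

$$PW=SA \tag{1}$$

for some camera matrix $A$. A translation can be absorbed by adding a column of ones to $S$. If the columns of $S^\perp$ form a basis of the orthogonal complement of $\operatorname{range}(S)$, then (1) reads

$$W^TP^TS^\perp=0. \tag{2}$$

There may be exponentially many solutions. We describe them by cosets of permutation groups, each given by a representative and generators. Running times are expressed through

$$T(c)=\exp\big(O(c\log^2N)+(\log N)^{O(1)}\big)\,b^{O(1)},$$

where all implied constants are absolute.

## 3. A worst-case solution for the subspace matching problem

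### 3.1. Exact solutions and uniqueness

**Proposition 1** *For every $S$ and $W$ as above, the solutions of (1) form a union of at most $N^{O(\delta\log N)}$ cosets. A deterministic algorithm lists these cosets in time $T(\delta)$. In particular, it decides whether a solution exists and whether it is unique.*

The proof is in the appendix, where Theorem 1 gives the general form. We outline the idea here.

Let $G$ and $H$ be the orthogonal projectors onto the ranges of $S$ and $W$. Then $P$ solves (1) exactly when $E=G-PHP^T$ has rank at most $\delta$. If $E$ were known, we could test $G-E$ and $H$ for isomorphism. But $E$ has about $\delta N$ parameters, too many to guess.

After a few initial guesses, we can write $E$ as a matrix $X$ with $\delta$ columns times $\delta$ rows of $E$. Each further correspondence reveals one row of $X$. A sample of such rows lets us group the columns of $G$, and those of $H$, into classes that agree on the sample modulo $X$. The solution respects these classes.

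Two columns in one class appear to differ by a vector $Xu$. If some unsampled row contradicts many of these apparent relations, we add it to the sample. Otherwise the relations are nearly all true in every row, and a majority vote recovers $Xu$ exactly for some new direction $u$.

After $O(\delta\log N)$ steps, the variation of $E$ within the classes splits into a part known on the model side and a part known on the image side. The remainder splits in the same way. We never learn $E$, but we obtain two low-rank corrections that make $G$ and $H$ exactly isomorphic.

### 3.2. Gross errors, outliers and other settings

When (2) has no solution, [14] minimizes a norm of its left side. We can minimize its rank.

**Problem 1**
$$e^*=\min_P\ \operatorname{rank}\big(W^TP^TS^\perp\big),\qquad P\text{ a permutation matrix.}$$

This rank is at most $e$ exactly when $PW=SA+C$ for some $A$ and some $C$ of rank at most $e$. Examples are $e$ arbitrarily corrupted points, $e$ arbitrarily corrupted image coordinates, or any number of points displaced within a common $e$-dimensional space.

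**Proposition 2** *The following can be done deterministically.*

*(a) List, as a union of cosets, all $P$ with $\operatorname{rank}(W^TP^TS^\perp)\le e$, in time $T(\delta+e)$. Problem 1 is thus solved in time $T(\delta+e^*)$.*

*(b) For a model and an image with at most $N$ points each, decide whether (1) can be satisfied after discarding at most $t$ points from each, in time $T(\delta+t)$.*

*(c) List, as a union of cosets, all solutions of (1) with an orthographic camera, $A^TA=I_k$, in time $T(\delta)$.*

*(d) Solve (1) over a finite field in time $N^{O(h)}T(\delta)$, where $h$ is the sum of the dimensions of the hulls of the two ranges.*

## 4. Hard instances

Three families of instances show what can be expected of a method that handles all inputs.

### 4.1. The relaxation on structured data

Let $N=3m$. Let $S=W$ be block diagonal, with blocks $(1,\ t+1,\ -t-2)^T$ for $t=1,\dots,m$. A solution of (1) must send each column to a vector of $\operatorname{range}(S)$ with three nonzero entries, hence to a multiple of a column. Comparing ratios of absolute values shows that $P=I$ is the only solution.

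Fewer than $N/3$ known correspondences leave some block untouched. On that block, replace the identity by the matrix with all entries $1/3$. The result is doubly stochastic, respects the known correspondences and satisfies (2). So the relaxation has more than one solution, although $\delta=0$.

### 4.2. Graphs as point clouds

**Proposition 3** *For every fixed $\delta\ge0$, graph isomorphism reduces in polynomial time to deciding (1) with $r-k=\delta$.*

**Proof:** Take two simple graphs with $n$ vertices and equally many edges. Encode each by points in $\mathbb Q^n$: the unit vector $e_v$ twice for each vertex $v$, and $e_u+e_v$ once for each edge $uv$. This gives $S$ and $W$, with $N$ rows and rank $n$. A camera in (1) is invertible, so it preserves multiplicities and permutes the unit vectors. It is therefore a graph isomorphism. Conversely, every isomorphism gives a camera.

To raise the difference to $\delta$, give the model $\delta$ new coordinates and $N+1$ copies of each new unit vector. Give the image $\delta(N+1)$ zero points. Any $N+1$ equal model points must be matched to equal image points, which can only be zeros. What remains is the original instance. ∎

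### 4.3. Large rank difference

**Proposition 4** *Under the Exponential Time Hypothesis, (1) cannot be decided in time $2^{o(\delta)}\exp((\log b)^{O(1)})$.*

**Proof:** We reduce from Partition, as in [17]. Given positive integers $z_1,\dots,z_n$, let $S$ span the hyperplane orthogonal to $(z_1,\dots,z_n,0,\dots,0)\in\mathbb Q^{2n}$. Let $W$ be a column with $n$ entries $1$ and $n$ entries $-1$. Then $\delta=2n-2$, and (1) is solvable exactly when $\sum_i\pm z_i=0$ for some choice of signs.

The textbook reduction turns a 3-SAT formula with $m$ clauses into a Partition instance with $O(m)$ numbers of $O(m)$ bits. The stated running time would thus decide 3-SAT in time $2^{o(m)}$. By the sparsification lemma [12], this contradicts the hypothesis. ∎

## 5. Conclusions and future work

The difference of ranks controls the cost of exact subspace matching on all rational inputs. Apart from the cost of isomorphism testing, our exponent is $O(\delta\log^2N)$, and under the Exponential Time Hypothesis it cannot be $o(\delta)$.

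The result concerns large ranks. For a three-dimensional model, direct enumeration is already polynomial. We do not claim that the algorithm is practical, and it does not address small noise in every entry.

The main open question is whether $O(\delta)$ correspondences can replace $O(\delta\log N)$. With Proposition 3, this would make subspace matching polynomial-time equivalent to graph isomorphism for each fixed $\delta$.

## 6. Appendix

This appendix states and proves the general theorem, and then derives Propositions 1 and 2.

Write $[N]=\{1,\dots,N\}$. For lists of indices $I,J$, the corresponding submatrix of $G$ is $G_{I,J}$, and a colon stands for all indices. Row $i$ of $X$ is $X_i$. For a permutation $\pi$, let $H^\pi_{ij}=H_{\pi(i)\pi(j)}$. Thus $H^\pi=PHP^T$, where $P_{i,\pi(i)}=1$. The list $\pi I$ is obtained by applying $\pi$ to each entry of $I$.

A *coloured graph* is a colouring $\Gamma$ of $[N]\times[N]$. An *isomorphism* of a pair $(\Gamma,\Gamma')$ is a permutation $\pi$ with $\Gamma(i,j)=\Gamma'(\pi(i),\pi(j))$ for all $i,j$. The isomorphisms of a pair, if there are any, form a coset.

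**Theorem 1** *Let $\mathbb F$ be any field, $N\ge2$, $1\le c\le N$, and $G,H\in\mathbb F^{N\times N}$. There is a list of $N^{O(c\log N)}$ pairs of coloured graphs such that, for every permutation $\pi$,*

$$\operatorname{rank}(G-H^\pi)\le c\iff\pi\text{ is an isomorphism of some pair in the list.}$$

*The list can be computed with $N^{O(c\log N)}$ field operations. Over $\mathbb Q$ or a finite field, it can be computed in time $N^{O(c\log N)}b^{O(1)}$, where $b$ is the input length.*

For $c=0$ the single pair $(G,H)$ serves as the list, and $c>N$ is the same as $c=N$.

The proof uses a lemma about an unknown matrix $X$ and a list of proposed equations $Xu_h=d_h$, any number of which may be false. A few well chosen rows of $X$ allow us, for every $h$, either to refute the equation or to compute $Xu_h$ exactly.

A *hint* is a sequence whose entries are either the symbol $*$ or a pair $(i,x)$, with $i\in[N]$ and $x$ a row vector.

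**Lemma 1** *There is a polynomial-time decoder whose input is a hint and $m$ pairs $(u_h,d_h)\in\mathbb F^\rho\times\mathbb F^N$, with $m,\rho\ge1$, and which has the following property. For every $X\in\mathbb F^{N\times\rho}$ there is a hint, consisting of at most $\rho$ stars and at most $2\rho\ln m+1$ pairs of the form $(i,X_i)$, such that:*

*(i) the decoder returns a subspace $U\subseteq\mathbb F^\rho$ and the map $u\mapsto Xu$ on $U$;*

*(ii) if $d_h(i)=X_iu_h$ for every row $i$ named in the hint, then $u_h\in U$.*

**Proof of lemma:**

The decoder keeps a subspace $U$, initially $0$, and for each $i\in[N]$ a linear functional $\xi_i$ on $U$. Call $h$ *alive* if $u_h\notin U$ and $d_h(i)=xu_h$ for every pair $(i,x)$ read so far. Let $\Lambda$ be the set of alive indices. Reading a pair only updates $\Lambda$.

On reading a star, the decoder splits $\Lambda$ into layers $\Lambda_1,\dots,\Lambda_q$. Layer $\Lambda_t$ indexes a basis, modulo $U$, of the span of the alive vectors not used in earlier layers. Alive vectors are nonzero modulo $U$, so this process exhausts $\Lambda$. Each layer has at most $\rho$ elements, hence $q\ge|\Lambda|/\rho$. The spaces $V_t=U+\operatorname{span}\{u_h:h\in\Lambda_t\}$ satisfy

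$$V_1\supseteq V_2\supseteq\dots\supseteq V_q\supsetneq U.$$

For each $i$ and $t$, exactly one functional on $V_t$ extends $\xi_i$ and takes the value $d_h(i)$ at $u_h$ for all $h\in\Lambda_t$. Its restriction to $V_q$ is the *vote* of layer $t$ for row $i$. The decoder replaces $U$ by $V_q$ and each $\xi_i$ by its majority vote. It aborts if $\Lambda$ was empty or some row has no strict majority.

Given $X$, we build the hint so that $\xi_i(u)=X_iu$ on $U$ at all times. While $\Lambda\ne\emptyset$, proceed as follows.

- If some row $i$ has $d_h(i)\ne X_iu_h$ for at least $|\Lambda|/(2\rho)$ alive indices $h$, append $(i,X_i)$.
- Otherwise append a star. For each row $i$, fewer than $|\Lambda|/(2\rho)\le q/2$ layers contain an equation that is false in row $i$. Every other layer votes for the restriction of $X_i$ to $V_q$. So the majority is correct in every row.

Each star raises $\dim U$, so there are at most $\rho$ stars. The set $\Lambda$ never grows, and each pair multiplies its size by at most $1-1/(2\rho)$. If $p\ge1$ pairs are used, then $\Lambda$ is nonempty before the last one. Hence $m\,e^{-(p-1)/(2\rho)}\ge1$, that is, $p\le2\rho\ln m+1$. The invariant gives (i). At the end $\Lambda=\emptyset$, which is (ii).

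All steps are Gaussian elimination. Store $U$ by a basis chosen among the $u_h$. Each vote is then computed from the stored values and the $d_h(i)$, with coefficients that are ratios of minors of the $u_h$ over a common denominator. So over $\mathbb Q$ each star adds only a polynomial amount to the bit lengths. ∎

**Proof of Theorem 1:**

Fix $\pi$ such that $E=G-H^\pi$ has rank $\rho\le c$. From a few correspondences $(i,\pi(i))$ we first compute matrices $L,L'$ of rank at most $2c$ with

$$G-L=(H-L')^\pi. \tag{3}$$

If $\rho=0$, take $L=L'=0$ and go to step 4. Assume now that $\rho\ge1$.

*Step 1: one row of $X$ per correspondence.* Choose lists $I,J$ of length $\rho$ such that $E_{I,J}$ is invertible. Put $M=E_{I,J}^{-1}$ and $X=E_{:,J}M$. Since $E$ has rank $\rho$,

$$E=XE_{I,:}. \tag{4}$$

The correspondences on $I$ and $J$ determine $M$. After that, the correspondence $(i,\pi(i))$ determines

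$$X_i=\big(G_{i,J}-H_{\pi(i),\pi J}\big)M. \tag{5}$$

Let $X'$ be the same matrix in the labelling of $H$, so that $X'_{\pi(i)}=X_i$.

*Step 2: common classes.* Apply Lemma 1 to $X$ and the $N^2$ pairs

$$\big(G_{I,j}-G_{I,l},\ \ G_{:,j}-G_{:,l}\big),\qquad j,l\in[N].$$

Apply it also to $X'$ and the $N^2$ pairs

$$\big(H_{\pi I,j}-H_{\pi I,l},\ \ H_{:,j}-H_{:,l}\big),\qquad j,l\in[N].$$

We obtain $X$ on a subspace $U$ and $X'$ on a subspace $U'$. Let $R$ list the indices $i$ such that $i$ is named in the first hint or $\pi(i)$ is named in the second. By (5), the pairs in both hints can be written as correspondences on $R$. There are at most $8\rho\ln N+2$ such pairs.

Define the *signatures*

$$\chi(j)=G_{R,j}-X_{R,:}\,G_{I,j},\qquad \chi'(j)=H_{\pi R,j}-X_{R,:}\,H_{\pi I,j}.$$

Both can be computed for every $j$. Rows $R$ and column $j$ of (4) give

$$\chi(j)=\chi'(\pi(j)). \tag{6}$$

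By part (ii) of the lemma,

$$\begin{aligned}\chi(j)=\chi(l)&\ \Longrightarrow\ G_{I,j}-G_{I,l}\in U,\\ \chi'(j)=\chi'(l)&\ \Longrightarrow\ H_{\pi I,j}-H_{\pi I,l}\in U'.\end{aligned} \tag{7}$$

*Step 3: the two corrections.* By (6), the same signatures occur on both sides. For each such signature $\gamma$, let $\alpha_\gamma=G_{I,l}$ for the least $l$ with $\chi(l)=\gamma$. Let $\beta_\gamma=H_{\pi I,l'}$ for the least $l'$ with $\chi'(l')=\gamma$. The indices $l$ and $l'$ need not correspond under $\pi$. Define

$$\begin{aligned}
L_{:,j}&=X\,(G_{I,j}-\alpha_\gamma)+G_{:,J}\,M(\alpha_\gamma-\beta_\gamma), &&\gamma=\chi(j),\\
L'_{:,j}&=X'(H_{\pi I,j}-\beta_\gamma)+H_{:,\pi J}\,M(\alpha_\gamma-\beta_\gamma), &&\gamma=\chi'(j).
\end{aligned}$$

By (7), $X$ is applied only to vectors of $U$, and $X'$ only to vectors of $U'$. So both matrices can be computed. Each has rank at most $2\rho$.

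For any $i,j$, put $\gamma=\chi(j)=\chi'(\pi(j))$. Using (5) and then (4),

$$L_{ij}-L'_{\pi(i)\pi(j)}=X_i\big(E_{I,j}-\alpha_\gamma+\beta_\gamma\big)+X_i(\alpha_\gamma-\beta_\gamma)=X_iE_{I,j}=E_{ij}.$$

This proves (3).

*Step 4: excluding false solutions.* Another permutation satisfying (3) could have an error of rank up to $4c$. We exclude this with vertex colours.

By a fixed procedure, factor $L=F_1F_2^T$ and $L'=F_1'F_2'^T$, with $2c$ columns in each factor. Let $y_i$ and $y_i'$ be row $i$ of $[F_1\ F_2]$ and of $[F_1'\ F_2']$. For a permutation $\sigma$, let $Z_\sigma$ be the $N\times8c$ matrix with rows $(y_i,y'_{\sigma(i)})$. Then

$$L-L'^{\,\sigma}=Z_\sigma\Omega Z_\sigma^T,\qquad
\Omega=\begin{bmatrix}0&I_{2c}&0&0\\0&0&0&0\\0&0&0&-I_{2c}\\0&0&0&0\end{bmatrix}. \tag{8}$$

At most $8c$ further correspondences of $\pi$ give a matrix $Z_0$ with the same row space as $Z_\pi$. Call this space $\mathcal Z$. Each of $Z_0$ and $Z_\pi$ is a left multiple of the other, and $E=Z_\pi\Omega Z_\pi^T$. Hence

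$$\operatorname{rank}(Z_0\Omega Z_0^T)\le c. \tag{9}$$

Let $\Gamma$ and $\Gamma'$ be coloured by the entries of $G-L$ and $H-L'$. Append to the colour $\Gamma(i,i)$ the class $(y_i,0)+\mathcal Z$. Append to $\Gamma'(i,i)$ the class $(0,-y_i')+\mathcal Z$. A permutation $\sigma$ is an isomorphism of $(\Gamma,\Gamma')$ exactly when

$$G-L=(H-L')^\sigma\quad\text{and}\quad Z_\sigma=YZ_0\ \text{ for some matrix }Y.$$

So $\pi$ is an isomorphism. For any isomorphism $\sigma$, equation (8) gives

$$G-H^\sigma=L-L'^{\,\sigma}=Y(Z_0\Omega Z_0^T)Y^T, \tag{10}$$

which has rank at most $c$ by (9).

*Step 5: enumeration.* The construction used $\pi$ only through a word made of at most $8c\ln N+10c+2$ correspondences, at most $2c$ stars, and four separators. There are $N^{O(c\log N)}$ such words. Run the construction on each of them. Discard a word if some operation is undefined or if (9) fails, and otherwise add its pair to the list.

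Every solution $\pi$ is an isomorphism of the pair built from its own word. Conversely, the derivation of (10) holds for any $L$, $L'$ and $Z_0$, whether or not the word came from a solution. So every isomorphism of a listed pair is a solution. Each word takes polynomial time. ∎

We combine this with the following published result. The passage from deciding isomorphism to finding generators is classical [15].

**Babai's theorem [3]:** In deterministic time $\exp((\log N)^{O(1)})$, one can decide whether two coloured graphs on $[N]$ are isomorphic and, if so, find one isomorphism and generators of the automorphism group.

It follows that, over $\mathbb Q$ or a finite field, the set $\{\pi:\operatorname{rank}(G-H^\pi)\le c\}$ can be listed as a union of cosets in time $T(c)$. Any faster isomorphism test, such as the one announced in [9], can be substituted.

**Proof of Propositions 1 and 2:**

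Let $\Pi_1,\Pi_2$ be the orthogonal projectors onto subspaces $V_1,V_2$ of $\mathbb Q^N$. If $\Pi_1x=\Pi_2x=y$, then $y\in V_1\cap V_2$ and $x-y\in V_1^\perp\cap V_2^\perp$. Conversely, $\Pi_1-\Pi_2$ vanishes on both of these spaces. Its kernel is therefore $(V_1\cap V_2)\oplus(V_1+V_2)^\perp$, and

$$\operatorname{rank}(\Pi_1-\Pi_2)=\dim V_1+\dim V_2-2\dim(V_1\cap V_2). \tag{11}$$

Take $G=S(S^TS)^{-1}S^T$ and $H=W(W^TW)^{-1}W^T$. The matrix $PHP^T$ projects onto $\operatorname{range}(PW)$. This space meets $\operatorname{range}(S)$ in dimension $k-\operatorname{rank}(W^TP^TS^\perp)$. By (11),

$$\operatorname{rank}(G-PHP^T)=\delta+2\operatorname{rank}(W^TP^TS^\perp).$$

Theorem 1 with $c=\delta+2e$ now gives Proposition 2(a), where $e^*$ is found by trying $e=0,1,2,\dots$ in turn. The case $e=0$ gives Proposition 1. The solution is unique exactly when there is at least one coset and all cosets are the same singleton.

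*Part (b).* Enumerate the $N^{O(t)}$ choices of discarded points that leave equally many on both sides. Discarding cannot raise the rank of the model, and it lowers the rank of the image by at most $t$. Reject a choice if the image rank then exceeds the model rank. Otherwise apply Proposition 1, with rank difference at most $\delta+t$.

*Part (c).* Put $V=PW$ and $\Delta=SS^T-VV^T$. We claim that $V=SA$ with $A^TA=I_k$ exactly when $\operatorname{rank}\Delta\le\delta$. Theorem 1 then applies to $G=SS^T$ and $H=WW^T$.

If such an $A$ exists, then $\Delta=S(I_r-AA^T)S^T$ has rank $\delta$. Conversely, suppose $\operatorname{rank}\Delta\le\delta$. The space $\operatorname{range}(V)+\operatorname{range}(\Delta)$ contains $\operatorname{range}(S)$ and has dimension at most $r$, so the two are equal. Hence $V=SA$ for some $A$, and $\operatorname{rank}(I_r-AA^T)\le r-k$. Thus $A$ has $k$ singular values equal to $1$, so $A^TA=I_k$.

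*Part (d).* We change the bilinear form so that projectors exist. Extending scalars does not affect (1), so we may assume that the field has at least four elements.

Let the hulls have dimensions $h_1$ and $h_2$. Choose coordinate sets $K_1$ and $K_2$, of these sizes, onto which the respective hulls project bijectively. Guess the restriction of $\pi$ to $K=K_1\cup\pi^{-1}(K_2)$, in $N^{O(h)}$ ways. Let $D$ be diagonal, with a variable $d_i$ at each $i\in K$ and $1$ elsewhere. Let $D'$ be diagonal, with $d_i$ at $\pi(i)$ for $i\in K$ and $1$ elsewhere. Then $D=PD'P^T$ for every $P$ extending the guess.

By the Cauchy–Binet formula, $\det(S^TDS)$ has degree at most one in each variable. To see that it is nonzero, change basis so that $S=[S_0\ S_1]$, where $S_0$ spans the hull. Set $d_i=1+\lambda$ on $K_1$ and $d_i=1$ elsewhere. The coefficient of $\lambda^{h_1}$ is then

$$\det\big((S_0)_{K_1,:}\big)^2\det(S_1^TS_1)\ne0.$$

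The same argument applies to $\det(W^TD'W)$. The product of these two determinants with $\det D$ is thus a nonzero polynomial of degree at most three in each variable. A search over a grid of at most $4^h$ points finds values at which it does not vanish.

For these values, put $G=S(S^TDS)^{-1}S^TD$ and $H=W(W^TD'W)^{-1}W^TD'$. For every $P$ extending the guess, $G$ and $PHP^T$ are the orthogonal projectors onto $\operatorname{range}(S)$ and $\operatorname{range}(PW)$ for the nondegenerate form $D$. The proof of (11) applies unchanged. Use Theorem 1 with $c=\delta$, and enforce the guess by additional vertex colours. ∎
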